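# A SHORT CONVERGENCE PROOF FOR THE POLAK–TEODORU METHOD FOR NONLINEAR EQUATIONS AND INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Pshenichnyi [10] and Robinson [11] adapted Newton's method to mixed systems of equations and inequalities by taking the shortest step that solves the linearized system. Polak and Teodoru [8] safeguarded this step with Armijo searches [1] and let each Jacobian serve for $k$ iterations. Their main result (Theorems 2 and 4 of [8]) assumes Lipschitz Jacobians and Robinson's LI condition on the initial level set. It states that every infinite sequence produced by the algorithm eventually takes only full steps, and converges to a solution with root rate at least $\sqrt[k]{k+1}$.

The original proof is the only one known to us. It extracts convergent subsequences with the help of a general theorem on algorithm models. It then proves a Kantorovich-type theorem by induction, using Robinson's perturbation theory, and shows that a threshold test on the step length is eventually always passed. A second induction, with recursively defined constants, gives the rate.

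We prove the same result without any of these stages, by following the residual instead of the steps. Two observations make this possible. First, the whole sequence of residuals tends to zero, and to see this one need know nothing about the gradient steps except that they do not increase the residual. Second, once the residuals are small, the Armijo search accepts the full step, so the outcome of the threshold test no longer matters. Both observations and the rate come from one inequality, Lemma 1. The only tool beyond calculus is the separation of convex sets.

The ingredients have precedents. For equations with a fresh Jacobian, Lemma 1 is the standard residual estimate for damped Newton steps, on which Polyak and Tremba [9] base their analysis. Burke and Han [3] used the distance to a cone to globalize Newton's method for inequalities (see also [4]). These are the closest arguments we know, but they treat descent methods that evaluate a Jacobian at every step. The eventual acceptance of unit steps is a classical device [5]. The order $k+1$ per Jacobian goes back to Traub [13] and Shamanskii [12], and other globalized methods that reuse derivatives appear in [6] and [7]. Our contribution is the reduction of the theorem of [8], with its algorithm unchanged, to these elementary facts.

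## 2. The Algorithm and Its Convergence

Let $g:\mathbb R^n\to\mathbb R^m$ and $f:\mathbb R^n\to\mathbb R^q$ be continuously differentiable. We seek a point $z$ with

$$g(z)=0,\qquad f(z)\le 0. \tag{1}$$

Norms without a subscript are Euclidean. As in [8], fix $b>0$ and let $\bar f$ be $f$ with the extra component $\|z\|^2-b$. Write

$$h\triangleq(g,\bar f),\qquad H\triangleq\partial h/\partial z,\qquad K\triangleq\{0\}^m\times(-\infty,0]^{q+1}. \tag{2}$$

Let $d(y)$ be the distance from $y$ to $K$. The function $d$ is convex and has Lipschitz constant 1. The residual, the cost and the initial level set are

$$\rho(z)\triangleq d(h(z)),\qquad f^o(z)\triangleq\tfrac12\rho(z)^2,\qquad C\triangleq\{z\mid\rho(z)\le\rho(z_0)\}. \tag{3}$$

Thus $\rho$ is the norm of $(g,\bar f^+)$, where $+$ denotes the componentwise positive part, and $\nabla f^o=H^T(g,\bar f^+)$. In particular, $\|\nabla f^o\|\le\|H\|\rho$. The set $C$ is compact, because $\|z\|^2\le b+\rho(z)$.

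The following assumptions are in force throughout.

**Assumption 1:** $H$ is Lipschitz continuous on bounded sets. ∎

**Assumption 2 (LI condition):** $H(z)^Tu\ne0$ for every $z\in C$ and every nonzero $u$ in $P\triangleq\mathbb R^m\times[0,\infty)^{q+1}$. ∎

In [8] it is also assumed that $C$ contains a solution. Here this will be a consequence.

**Algorithm (Polak and Teodoru)**

**Data:** $z_0\in\mathbb R^n$, $b>0$, $\alpha\in(0,1/2)$, $\beta,\gamma\in(0,1)$, and integers $\hat\ell\ge0$, $k\ge1$.

**Step 0:** Set $i=0$ and $p=0$.

**Step 1:** Stop if $\rho(z_i)=0$. Otherwise set $j=k\lfloor i/k\rfloor$ and let $v_i$ be any solution of

$$\min\{\|v\|_\infty\mid h(z_i)+H(z_j)v\in K\}. \tag{4}$$

**Step 2:** If $\|v_i\|_\infty\le\gamma^p$ and $z_i+v_i\in C$, take $z_{i+1}=z_i+v_i$, increase $p$ by 1 and go to Step 5.

**Step 3:** Search for the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

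$$\rho(z_i+tv_i)^2\le(1-2\alpha t)\,\rho(z_i)^2. \tag{5}$$

When $i\ne j$, try only $t\ge\beta^{\hat\ell}$. If the search succeeds, take $z_{i+1}=z_i+tv_i$ and go to Step 5.

**Step 4:** Take $z_{i+1}=z_i-t\nabla f^o(z_i)$, with the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which $f^o(z_{i+1})-f^o(z_i)\le-\alpha t\|\nabla f^o(z_i)\|^2$.

**Step 5:** Increase $i$ by 1 and go to Step 1. ∎

**Comment:** We have only regrouped the steps of [8]. Step 2 is step 3 there. Step 3 comprises steps 4–9 and, when $i=j$, steps 11–13. Step 4 comprises steps 10–13. Inequality (5) is test (12) of [8] with $\phi=-2f^o$.

From now on $\rho_i\triangleq\rho(z_i)$, and $j$ is the index associated with $i$ in Step 1. We shall bound the residual along $v_i$, deduce that $\rho_i\to0$, and then show that the iterates converge.

Steps 3 and 4 do not increase $\rho$, and Step 2 accepts only points of $C$. Hence all iterates lie in $C$. By Proposition 1, proved in the Appendix, (4) has a solution, and $\|v_i\|_\infty\le\rho_i/\sigma$ for a constant $\sigma>0$. With $M\triangleq\max\{\sqrt n/\sigma,\ \max_C\|H\|\}$, we therefore have, whichever step is taken,

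$$\|v_i\|\le M\rho_i,\qquad\|z_{i+1}-z_i\|\le M\rho_i. \tag{6}$$

Let $L>0$ be a Lipschitz constant for $H$ on a ball containing all points within distance $M\rho_0$ of $C$.

**Lemma 1:** For all $t\in[0,1]$,

$$\rho(z_i+tv_i)\le(1-t)\rho_i+Lt\|v_i\|\big(\|z_i-z_j\|+t\|v_i\|\big). \tag{7}$$

**Proof:** The convex function $t\mapsto d(h(z_i)+tH(z_j)v_i)$ equals $\rho_i$ at $t=0$ and vanishes at $t=1$, so it is at most $(1-t)\rho_i$ on $[0,1]$. Moreover, the norm of

$$h(z_i+tv_i)-h(z_i)-tH(z_j)v_i=\int_0^t\big[H(z_i+sv_i)-H(z_j)\big]v_i\,ds$$

is at most the last term of (7). Since $d$ has Lipschitz constant 1, (7) follows. ∎

**Corollary 1:** There is a fixed $\tau\in\{1,\beta,\beta^2,\dots\}$ such that $t=\tau$ satisfies (5) whenever $i=j$. All searches in the algorithm are finite.

**Proof:** For $i=j$, (6) and (7) give $\rho(z_i+tv_i)\le(1-t+LM^2\rho_0t^2)\rho_i$. The factor in parentheses does not depend on $i$. Its square is $1-2t+O(t^2)$, which is below $1-2\alpha t$ for all small $t>0$. This gives $\tau$. The search in Step 4 is finite because $f^o$ is differentiable and $\alpha<1$. ∎

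**Lemma 2:** If the algorithm does not stop, then $\rho_i\to0$.

**Proof:** Let $I$ be the set of iterations at which Step 2 accepts the step. For $i\notin I$ we have $\rho_{i+1}\le\rho_i$. As in [8], we distinguish two cases.

If $I$ is infinite, then $p\to\infty$, so $v_i\to0$ along $I$. Since $C$ is bounded, (7) with $t=1$ shows that $\rho_{i+1}\to0$ along $I$. The remaining iterations do not increase the residual, so the whole sequence tends to zero.

If $I$ is finite, then $\{\rho_i\}$ is eventually nonincreasing. By Corollary 1, at every large multiple $i$ of $k$, Step 3 selects some $t\ge\tau$, and so $\rho_{i+1}^2\le(1-2\alpha\tau)\rho_i^2$. Again $\rho_i\to0$. ∎

**Theorem 1:** Under Assumptions 1 and 2, let $\{z_i\}$ be an infinite sequence produced by the algorithm. Then

(i) there is an $N$ such that $z_{i+1}=z_i+v_i$ for all $i\ge N$;

(ii) $z_i$ converges to a point $\hat z$ with $g(\hat z)=0$ and $\bar f(\hat z)\le0$, which therefore solves (1).

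**Proof:** By (6), $\|z_i-z_j\|+\|v_i\|\le M(\rho_j+\dots+\rho_i)$. Hence (7) with $t=1$ gives

$$\rho(z_i+v_i)\le\varepsilon_i\rho_i,\qquad\varepsilon_i\triangleq LM^2(\rho_j+\dots+\rho_i). \tag{8}$$

The sum has at most $k$ terms, so $\varepsilon_i\to0$ by Lemma 2. Choose $N$ such that $\varepsilon_i\le\min\{1/2,\sqrt{1-2\alpha}\}$ for all $i\ge N$. For these $i$, $t=1$ satisfies (5). Thus, if Step 2 does not accept $z_i+v_i$, Step 3 does. This proves (i).

Now (8) gives $\rho_{i+1}\le\rho_i/2$ for $i\ge N$. By (6), the step lengths are summable, so $z_i$ has a limit $\hat z$, and

$$\|z_i-\hat z\|\le M\sum_{\nu\ge i}\rho_\nu\le2M\rho_i,\qquad i\ge N. \tag{9}$$

Finally, $\rho(\hat z)=0$ by continuity, which proves (ii). ∎

## 3. Rate of Convergence

The rate follows by applying (8) over the $k$ iterations that share a Jacobian.

**Theorem 2:** Under Assumptions 1 and 2, let $\{z_i\}$ be an infinite sequence produced by the algorithm, and let $\hat z$ be its limit. Then

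$$\limsup_{i\to\infty}\|z_i-\hat z\|_\infty^{1/r^i}<1,\qquad r\triangleq\sqrt[k]{k+1}. \tag{10}$$

**Proof:** Put $e_i\triangleq kLM^2\rho_i$. Increase the $N$ of the preceding proof so that it is a multiple of $k$ and $e_N<1$. For $i\ge N$ we have $j\ge N$, and the residuals decrease from index $N$ on. Hence $\varepsilon_i\le e_j$, and (8) gives $e_{i+1}\le e_je_i$. Applying this for $i=j,\dots,j+k-1$, we obtain

$$e_{j+k}\le e_j^{\,k+1}=e_j^{\,r^k},\qquad j=N,\ N+k,\ \dots \tag{11}$$

Define $\theta\in(0,1)$ by $e_N=\theta^{r^N}$. By (11), $e_j\le\theta^{r^j}$ for all these $j$, and so

$$e_i\le e_j\le\theta^{r^j}\le\theta^{r^{i-k}},\qquad i\ge N. \tag{12}$$

By (9), $\|z_i-\hat z\|_\infty$ is at most a constant multiple of $e_i$. The upper limit in (10) is therefore at most $\theta^{1/(k+1)}<1$. ∎

**Comment:** The proof in [8] also shows that the test in Step 2 is eventually always passed. Here this follows from the rate. Since $p\le i$, (6) and (12) give $\|v_i\|_\infty\le\gamma^i\le\gamma^p$ for large $i$, while $z_i+v_i=z_{i+1}\in C$.

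**Comment:** A footnote in [8] offers an alternative to Step 4: evaluate the Jacobian at $z_i$, begin a new cycle of $k$ iterations with $j=i$, and repeat the iteration. The same proofs cover this variant. Of the schedule for $j$, Section 2 uses only that $0\le i-j<k$ and that $i=j$ infinitely often. Inequality (8) holds for the first direction computed at each iteration, so the early evaluations eventually cease. In the proof of Theorem 2, one then takes $N$ to be a sufficiently late index at which a Jacobian is evaluated.

## Conclusion

Theorems 1 and 2 contain Theorems 2 and 4 of [8], for every $k$, all admissible parameters and every choice of minimizer in (4). The selection of $k$ in [8] by Brent's efficiency measure [2] uses the convergence theory only through the rate, so it is unaffected. We have not reproved the auxiliary local results of [8], with their explicit conditions on the starting point, since the main theorem no longer depends on them.

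## Appendix

We prove the one fact about linear systems used above. It is a form of Robinson's solvability result [11], and the separation argument is standard.

**Proposition 1:** Under Assumption 2, there is a $\sigma>0$ such that, for every $z\in C$ and $y\in\mathbb R^{m+q+1}$, some $v$ satisfies

$$y+H(z)v\in K,\qquad\|v\|\le d(y)/\sigma. \tag{13}$$

**Proof:** By compactness and Assumption 2,

$$\sigma\triangleq\min\{\|H(z)^Tu\|\mid z\in C,\ u\in P,\ \|u\|=1\}>0.$$

Put $R=d(y)/\sigma$. If (13) has no solution, the compact convex set $\{y+H(z)v\mid\|v\|\le R\}$ is disjoint from the closed convex set $K$. Strict separation gives a unit vector $u$ with

$$\sup_{x\in K}\langle u,x\rangle<\langle u,y\rangle-R\|H(z)^Tu\|. \tag{14}$$

The supremum is finite, so $u\in P$ and the supremum equals $0$. If $x$ is the point of $K$ nearest to $y$, then $\langle u,y\rangle\le\langle u,y-x\rangle\le d(y)$. Hence the right side of (14) is at most $d(y)-R\sigma=0$, a contradiction. ∎
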